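\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{On the Number of Trees Needed to Learn a Decision Tree in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distribution-free learning of a decision tree with $s$ leaves
from random examples and membership queries, and ask how many trees
an ensemble must contain in order to be found in polynomial time.
Although one tree represents the target, we show that $s^{1-\eta}$ trees
are not enough for any constant $\eta>0$, whatever their sizes and
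however their outputs are combined.
This result assumes the parameterized inapproximability hypothesis.
Assuming only that Clique is not fixed-parameter tractable, we show that
$s^{o(1)}$ trees are not enough.
Both assumptions refer to randomized algorithms.
We also give a polynomial-time algorithm that attains error $\varepsilon$
with a sum of $O(s^4/\varepsilon^2)$ trees, even if the target is itself
a sum of trees with $s$ leaves in total.
A related hardness result on the compression of ensembles follows.
\end{abstract}

\section{Introduction}

Decision trees are most often used in ensembles, such as random forests
\cite{breiman01} and boosted trees \cite{friedman01}.
One explanation for the success of ensembles is that they represent more
functions than single trees of the same size.
Dietterich proposed a computational explanation as well \cite{dietterich00}:
even if a good single tree exists, a good ensemble may be easier to find.
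We examine this explanation in the PAC model with membership queries,
where the target is a decision tree with $s$ leaves on $n$ Boolean variables
and the distribution of examples is arbitrary.
The queries are needed for the question to be of interest, because Vardi
showed under a cryptographic assumption that decision trees cannot be
learned in polynomial time from random examples alone,
whatever the form of the hypothesis \cite{vardi26}.

Several algorithms are known in this model.
Ehrenfeucht and Haussler find a single tree in time $n^{O(\log s)}$
\cite{eh89}.
Bshouty obtained polynomial time with depth-three formulas as hypotheses
\cite{bshouty95}, and Beimel et al.\ did so with multiplicity automata
\cite{beimel00}.
Schapire and Sellie learn linear combinations of conjunctions without negations
by hypotheses of the same form \cite{ss96}.
This yields an ensemble when the target has logarithmic depth,
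but one deep leaf may expand into exponentially many such conjunctions.
Under the uniform distribution, where deep leaves can be ignored,
an ensemble is found in polynomial time \cite{km93}
and a single tree in almost polynomial time \cite{blqt22}.

As for lower bounds, Koch, Strassle and Tan proved that it is NP-hard for
a query learner to find an accurate tree of size $s$ \cite{kst23}.
They later extended this to size $Cs$ for every constant $C$, and to size
$2^{(\log s)^{\beta}}s$ for every $\beta<1$ under a stronger assumption
\cite{kst24}.
They left open the case of a single tree of unrestricted size, for which they
conjectured that time $n^{o(\log s)}$ is impossible
\cite[Conjecture~1]{kst23}.
These lower bounds do not exclude a polynomial-time learner that outputs one
tree of size $s^2$.
On the other hand, the above algorithms do not produce a sum or a vote of trees,
however many, in polynomial time for all targets and distributions.

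In this paper, we address both sides.
Our main result is that no polynomial-time learner attains error $1/4$
with $s^{1-\eta}$ trees, for any constant $\eta>0$, under the parameterized
inapproximability hypothesis.
The trees may have any size and may be combined by any circuit, and
for such ensembles the exponent 1 is optimal.
Under the weaker assumption that Clique is not fixed-parameter tractable,
we exclude $s^{o(1)}$ trees.
The case of one tree gives a superpolynomial lower bound for the problem
of \cite{kst23}, though not the conjectured exponent $\log s$.
We also show that a sum of $O(s^4/\varepsilon^2)$ trees with error
$\varepsilon$ can be found in polynomial time, for every target that is
a sum of trees with $s$ leaves in total.
Hence ensembles have a provable computational advantage over single trees,
and this advantage appears only when there is nearly one tree for each
leaf of the target.

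\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, and $\log$ denotes the logarithm to base 2.

\begin{definition}
A \emph{decision tree} on $\{0,1\}^n$ is a binary tree that tests
one variable at each internal node and has an output at each leaf.
Its \emph{size} is the number of leaves.
An \emph{ensemble} consists of decision trees together with a circuit
that computes the final value from their outputs.
It is a \emph{sum of trees} if the outputs belong to a field $\mathbb{F}$
and the final value is their sum.
\end{definition}

We may assume that no variable is tested twice on a path.
The field is either $\mathbb{Q}$ or a fixed finite field.
Over $\mathbb{Q}$, running times may depend polynomially on the bit length
of the outputs of the target trees.
A sum of trees with $s$ leaves in total is a linear combination of at most $s$
conjunctions of literals.
Conversely, a multiple of a conjunction is a tree of size at most $n+1$.

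\begin{definition}
A \emph{learner} is given $n,s,\varepsilon,\delta$, independent examples
$(x,f(x))$ with $x$ drawn from an unknown distribution $D$,
and an oracle that returns $f(x)$ for any chosen $x$.
For every $D$ and every target $f$ with at most $s$ leaves,
it outputs with probability at least $1-\delta$ an ensemble $h$ such that
$\Pr_{x\sim D}[h(x)\neq f(x)]\leq\varepsilon$.
It runs in \emph{polynomial time} if its time is polynomial in
$n,s,1/\varepsilon,1/\delta$.
\end{definition}

Our lower bound is obtained by a reduction from constraint satisfaction.

\begin{definition}
A \emph{2-CSP} $\Gamma$ consists of a vertex set $[k]$, an alphabet $\Sigma$,
and $m\geq 1$ constraints.
The $j$th constraint has two distinct vertices $v_j,v_j'$ and a set
$P_j\subseteq\Sigma^2$ of allowed pairs.
The \emph{value} of $\Gamma$ is the largest fraction of constraints
satisfied by an assignment $[k]\to\Sigma$.
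A \emph{label} is a pair $(v,u)\in[k]\times\Sigma$.
A set of labels \emph{covers} constraint $j$ if it contains
$(v_j,u)$ and $(v_j',u')$ for some $(u,u')\in P_j$.
We call $\Gamma$ \emph{$(c,\gamma)$-sound} if every set of at most $ck$ labels
covers at most $(1-\gamma)m$ constraints.
\end{definition}

A problem on 2-CSPs is called \emph{tractable} if a bounded-error randomized
algorithm solves it in time $F(k+m)|\Sigma|^{O(1)}$ for a computable
function $F$. We use the following two assumptions.
\begin{description}
\item[(H1)] Deciding whether a 2-CSP is satisfiable is not tractable.
Equivalently, Clique has no randomized fixed-parameter algorithm.
This is the randomized form of $\mathrm{W}[1]\neq\mathrm{FPT}$.
\item[(H2)] For some $\varepsilon_0>0$, distinguishing satisfiable 2-CSPs
from those of value at most $1-\varepsilon_0$ is not tractable.
This is the randomized form of the parameterized inapproximability hypothesis
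\cite{lrsz20,glrsw24}.
\end{description}

We need two published results.
First, Liu et al.\ \cite{liu25}, building on \cite{grs24}, proved the following
for every constant $c$: it is W[1]-hard to distinguish satisfiable 2-CSPs from
those in which more than $ck$ labels are needed to cover all constraints.
Second, a bipartite 2-CSP is a \emph{projection game} if, in each constraint,
the value of the left vertex determines the allowed value of the right vertex.
Its $r$-fold repetition has $r$-tuples of left vertices and of right vertices
as vertices, and $r$-tuples of constraints as constraints.
Rao proved that if a projection game has value at most $1-\varepsilon$, then
its $r$-fold repetition has value at most $\beta^r$, where $\beta<1$
depends only on $\varepsilon$ \cite{rao11}.
These results are put into the form that we use by standard arguments.

\begin{proposition}\label{prop:gap}
Let $c\geq 1$ and $0<\gamma<1$ be constants.
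\begin{enumerate}
\item Under (H1), distinguishing satisfiable 2-CSPs from
$(c,1/m)$-sound ones is not tractable.
\item Under (H2), distinguishing satisfiable 2-CSPs from
$(c,\gamma)$-sound ones is not tractable.
\end{enumerate}
\end{proposition}
\begin{proof}
The first part is the result of \cite{liu25}.
For the second, take an instance of the problem in (H2).
We may assume that no $P_j$ is empty.
Create two left vertices for each constraint $j$, with values in $P_j$,
and $\deg(v)$ right vertices for each vertex $v$, with values in $\Sigma$.
For $v\in\{v_j,v_j'\}$, join each copy of $j$ to each copy of $v$ by
$m!/\deg(v)$ parallel constraints, which require agreement on $v$.
The result is a projection game in which all vertices have degree $2\cdot m!$.
It is satisfiable if the original instance is.
Otherwise, consider any assignment to the game, and choose one copy
of each $v$ at random.
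The chosen values violate at least $\varepsilon_0m$ original constraints,
and each copy of a violated constraint disagrees with at least one of its
two chosen neighbors.
Hence the game has value at most $1-\varepsilon_0/2$.

Let $\tau=(1-\gamma)/3$, and repeat the game a constant number of times so
that its value in the second case is at most $\tau^3/c^2$.
The repeated game is regular, its alphabet has size $|\Sigma|^{O(1)}$, and its
numbers $k'$ of vertices and $m'$ of constraints depend only on $m$.
Consider a set of at most $ck'$ labels that covers $pm'$ constraints.
At most $\tau k'$ vertices have more than $c/\tau$ labels, and they meet at most
$2\tau m'$ constraints.
Giving each vertex a random one of its labels, if it has any, satisfies
at least a fraction $(p-2\tau)\tau^2/c^2$ of the constraints in expectation.
Therefore $p\leq 3\tau=1-\gamma$.
\end{proof}

\section{Fitting a sparse polynomial on given points}

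We start with the subroutine of our learner.
Let $N\subseteq[n]$.
A \emph{monomial} is a function $U\mapsto\ind{S\subseteq U}$ on the subsets
of $N$, and a function is \emph{$B$-sparse} if it is a linear combination of at
most $B$ monomials.
Such functions were shown to be learnable in \cite{ss96}.
We need the output to have a short description, and so we give a direct proof.
It uses Hankel matrices as in \cite{beimel00} and the flat extension
argument of Curto and Fialkow \cite{cf96}.

\begin{lemma}\label{lem:fit}
There is an algorithm that, given an oracle for $g:2^N\to\mathbb{F}$,
an integer $B$ and a family $\mathcal{A}\subseteq 2^N$, runs in time polynomial
in $n,B,|\mathcal{A}|$ and either fails or outputs a $B$-sparse function that
agrees with $g$ on $\mathcal{A}$.
It does not fail if $g$ is $B$-sparse.
Its output is determined by $g$ and two lists of at most $B$ subsets of $N$.
\end{lemma}
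\begin{proof}
Let $G(U,V)=g(U\cap V)$.
Since $\ind{S\subseteq U\cap V}=\ind{S\subseteq U}\ind{S\subseteq V}$,
the matrix $G$ has rank at most $B$ if $g$ is $B$-sparse.
Let $\mathcal{X}$ consist of $N$, the sets $N\setminus\{i\}$, and the sets
$A\cup\{i\in N:i>j\}$ for $A\in\mathcal{A}$ and $0\leq j\leq n$.

We maintain two lists $P,Q$ of $r$ sets such that $H=G(P,Q)$ is nonsingular,
beginning with $r=0$. We check the equation
\begin{equation}\label{eq:flat}
G(U\cap X,V\cap Y)=G(U\cap X,Q)\,H^{-1}\,G(P,V\cap Y)
\end{equation}
for all $U\in P\cup\{N\}$, $V\in Q\cup\{N\}$ and $X,Y\in\mathcal{X}$,
where the right-hand side is 0 if $r=0$.
If it is violated, we append $U\cap X$ to $P$ and $V\cap Y$ to $Q$ and start
the check again.
The new matrix $H$ is nonsingular, because the difference of the two sides
is its Schur complement.
We fail if $r$ exceeds $B$, which cannot happen if $g$ is $B$-sparse.

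Suppose that all checks succeed. If $r=0$, then $g$ vanishes on $\mathcal{A}$
and we output 0.
Otherwise, for $X\subseteq N$ define
\[
H_X=\bigl(g(U\cap X\cap V)\bigr)_{U\in P,V\in Q},\qquad M_X=H_XH^{-1}.
\]
By (\ref{eq:flat}), we have $M_{X\cap Y}=M_XM_Y$ for $X,Y\in\mathcal{X}$.
Thus the matrices $M_i=M_{N\setminus\{i\}}$ are commuting idempotents.
Removing the elements of $N\setminus A$ in increasing order gives
$M_A=\prod_{i\in N\setminus A}M_i$ for $A\in\mathcal{A}$.
Equation (\ref{eq:flat}) also gives
$g(A)=G(A,Q)H^{-1}G(P,N)$ and $G(A,Q)=G(N,Q)H^{-1}H_A$, so that
\[
g(A)=\mathbf{p}\,M_A\,\mathbf{q},\qquad\mbox{where }
\mathbf{p}=G(N,Q)H^{-1}\mbox{ and }\mathbf{q}=G(P,N).
\]

For $S\subseteq N$, let $E_S=\prod_{i\in S}(\Id-M_i)\prod_{i\in N\setminus S}M_i$.
These idempotents sum to $\Id$ and annihilate one another, so at most $r$
of them are nonzero.
The same holds for the products over any initial segment of $N$.
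We can therefore find the nonzero $E_S$ in polynomial time by adding one factor
at a time and discarding zero products.
Since $M_AE_S=\ind{S\subseteq A}E_S$, we obtain
\[
g(A)=\sum_S(\mathbf{p}\,E_S\,\mathbf{q})\,\ind{S\subseteq A}
\qquad\mbox{for all }A\in\mathcal{A}.
\]
We output the right-hand side, which depends only on $g$, $P$ and $Q$.
\end{proof}

\section{Learning a sum of trees by polynomially many trees}

Lemma~\ref{lem:fit} cannot be applied to the target itself, because
a conjunction with $b$ negated variables expands into $2^b$ monomials.
As in Bshouty's monotone theory \cite{bshouty95}, we orient the variables
according to an example.
We then fix a random half of them to their values in that example.
The conjunction survives with probability $2^{-b}$, which cancels
the cost of expanding it.

For $I\subseteq[n]$ and $a\in\{0,1\}^n$, define the \emph{slice}
$g_{a,I}:2^I\to\mathbb{F}$ as follows: $g_{a,I}(U)$ is the value of $f$ at
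the point obtained from $a$ by flipping the coordinates in $I\setminus U$.
The monomial $\ind{S\subseteq U}$ corresponds to the conjunction
of the conditions $x_i=a_i$ for $i\in S$.
For example, let $f=x_1\overline{x_2}\,\overline{x_3}$ and $a=(1,1,1)$.
The slice has four monomials if $\{2,3\}\subseteq I$, and is zero otherwise.

\begin{lemma}\label{lem:slice}
Let $f$ be a linear combination of $s$ conjunctions, let $a$ be any point,
and let $I$ be a uniformly random subset of $[n]$.
Then $g_{a,I}$ is $B$-sparse with probability at least $1-s/B$.
\end{lemma}
\begin{proof}
Consider one conjunction. Let $S$ and $K$ be the sets of variables whose
literals in it are true and false at $a$, respectively.
Its slice is zero unless $K\subseteq I$, which has probability $2^{-|K|}$.
In that case the slice is
$\ind{S\cap I\subseteq U}\prod_{i\in K}(1-\ind{i\in U})$,
which has $2^{|K|}$ monomials.
Thus the expected number of monomials of $g_{a,I}$ is at most $s$, and the claim
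follows from Markov's inequality.
\end{proof}

It remains to assemble the slices.
For this we use the skeleton decomposition of a matrix of low rank
(see, e.g., \cite{gtz97}).

\begin{theorem}\label{thm:upper}
Sums of trees with $s$ leaves in total have a polynomial-time learner
whose output is a sum of $O(s^4/\varepsilon^2)$ trees, each of size
at most $n+1$.
\end{theorem}
\begin{proof}
Let $B=\lceil 8s/\varepsilon\rceil$. We draw a sample, whose size is
specified below, and perform the following steps.
\begin{enumerate}
\item Choose $I\subseteq[n]$ uniformly at random, and let $J=[n]\setminus I$.
\item For each sample point $a$, apply Lemma~\ref{lem:fit} to $g_{a,I}$ and to
$g_{a,J}$, with the families given by the projections of the sample.
Call $a$ \emph{good} if neither call fails.
For good $a$ we obtain linear combinations $\varphi_a$ and $\psi_a$ of at most
$B$ conjunctions such that, for every sample point $x$,
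\[
\varphi_a(x_I)=f(x_I,a_J),\qquad \psi_a(x_J)=f(a_I,x_J).
\]
\item If more than a fraction $\varepsilon/2$ of the sample is not good,
return to Step~1.
\item Form the matrix $W(a,b)=f(a_I,b_J)$ indexed by the good points.
Find a nonsingular submatrix $W(P,Q)$ of maximum order, and output
\[
h(x)=\sum_{b\in Q}\sum_{a\in P}
\varphi_b(x_I)\,\bigl(W(P,Q)^{-1}\bigr)_{b,a}\,\psi_a(x_J).
\]
\end{enumerate}

By Lemma~\ref{lem:slice}, each point is good with probability at least
$1-\varepsilon/4$.
Hence Step~3 is passed with probability at least $1/2$, and
$\lceil\log(2/\delta)\rceil$ attempts suffice with probability at least
$1-\delta/2$. We give up after that many attempts.

A conjunction is the product of a function of $x_I$ and a function of $x_J$,
so $W$ has rank at most $s$.
Thus $h$ expands into at most $(sB)^2=O(s^4/\varepsilon^2)$ conjunctions.
Since the order of $W(P,Q)$ equals the rank of $W$, every good point $x$
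satisfies
\[
h(x)=W(x,Q)\,W(P,Q)^{-1}\,W(P,x)=W(x,x)=f(x).
\]
The error of $h$ on the sample is therefore at most $\varepsilon/2$.

Finally, we bound the error under $D$.
For fixed $f$, the output is determined by $I$, the at most $2s$ points in
$P$ and $Q$, and at most $2B$ sets for each of these points.
It therefore belongs to a family $\mathcal{H}$ that does not depend on the
sample and satisfies $|\mathcal{H}|\leq(2^n+1)^{1+2s(2B+1)}$.
By the Chernoff bound, a function with error greater than $\varepsilon$
has error at most $\varepsilon/2$ on $q$ examples with probability at most
$\exp(-\varepsilon q/8)$.
A sample of size $q=O((sBn+\log(1/\delta))/\varepsilon)$ excludes this for
all members of $\mathcal{H}$ with probability at least $1-\delta/2$.
\end{proof}

\begin{remark}\label{rem:stumps}
Let $f$ be a single Boolean tree of size $s$, and take $\mathbb{F}=\mathbb{Q}$.
Then $\ind{h>1/2}$ is a weighted vote of trees with error at most $\varepsilon$.
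Moreover, if $f$ does not depend on $x_i$, then $M_i=\Id$ in
Lemma~\ref{lem:fit}, and $x_i$ does not occur in $h$.
Thus $h$ has at most $s-1$ variables, and it can also be regarded as
a circuit applied to at most $s-1$ trees of depth one.
\end{remark}

\section{Hardness of learning a tree by fewer trees}

We now turn to the main result, which states that the number of trees
cannot be made much smaller than $s$.

\subsection{Basic idea}

A random input contains a hidden \emph{address} $\alpha\in\{0,1\}^{\ell}$,
and the value of the target is a variable $y_\alpha$.
An ensemble can predict this value only if one of its trees tests $y_\alpha$.
Our aim is that one small tree can always find $\alpha$ if a given 2-CSP
is satisfiable, whereas no tree of polynomial size does much better
than guessing $\alpha$ if the 2-CSP is sound.

To this end, we cut $\alpha$ into one piece for each constraint,
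and give a random \emph{key} to each label.
A piece is stored at places that can be located only with the keys of
two labels that cover its constraint.
The keys can be read too, but only slowly: each digit of a key is the winner
of a tournament whose other matches have random outcomes.

\begin{example}
A digit in $\{1,2,3\}$ is stored in three variables $z_{12},z_{13},z_{23}$.
The values $1$, $2$ and $3$ are represented by the patterns
$(0,0,*)$, $(1,*,0)$ and $(*,1,1)$, where $*$ is a random bit.
Each test eliminates one candidate, so two tests determine the digit.
With $R$ candidates, this method spends $R-1$ tests on $\log R$ bits.
\end{example}

A tree that is built from a solution of the 2-CSP needs just $k$ keys
in order to read all the pieces.
We make the keys short enough for this cost to be small compared with $\ell$.
On the other hand, a tree of polynomial size is very unlikely to obtain
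$ck$ keys if $c$ is a large constant, and so it misses many pieces if the
2-CSP is sound.

The encoding by tournaments comes from the sink function of
Chattopadhyay, Mande and Sherif \cite{cms20}.
As in \cite{kst23}, the target does not depend on the solution,
which allows the reduction to answer membership queries.
The use of a parameterized assumption for a problem that is solvable in
quasi-polynomial time follows Alekhnovich and Razborov \cite{ar08}.

\subsection{Details of the construction}

Let $\Gamma$ be a 2-CSP. Let $R\geq 2$ and $a\geq 1$ be integers,
let $\ell$ be a multiple of $m$, and put $L=2^{\ell}$.
Each address $\alpha\in\{0,1\}^{\ell}$ is cut into \emph{pieces}
$\alpha^1,\ldots,\alpha^m$ of $\ell/m$ bits.
For each address $\alpha$ and each label $\lambda$, we choose a key
$K_\alpha(\lambda)\in[R]^a$ independently and uniformly at random.
Its $i$th digit is denoted by $K_\alpha(\lambda,i)$, and we call
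$(\lambda,i)$ a \emph{position}.

We introduce three types of variables, and at the same time define
a conjunction $C_\alpha$ for each address.
\begin{enumerate}
\item There is a \emph{match variable} $z(\lambda,i,p,q)$ for each position
$(\lambda,i)$ and $1\leq p<q\leq R$.
The conjunction $C_\alpha$ requires it to be 0 if $K_\alpha(\lambda,i)=p$,
and to be 1 if $K_\alpha(\lambda,i)=q$.
\item There is an \emph{address variable} $w(j,u,u',\kappa,\kappa',b)$ for each
$j\in[m]$, $(u,u')\in P_j$, $\kappa,\kappa'\in[R]^a$ and $b\in[\ell/m]$.
The conjunction $C_\alpha$ requires it to equal the $b$th bit of $\alpha^j$
if $K_\alpha(v_j,u)=\kappa$ and $K_\alpha(v_j',u')=\kappa'$.
\item There is an \emph{output variable} $y_\alpha$ for each address.
These variables occur in none of the conjunctions.
\end{enumerate}
There are no other requirements. A variable that does not occur in $C_\alpha$
is called \emph{free for $\alpha$}.
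The number $n_0$ of variables of the first two types satisfies
\begin{equation}\label{eq:n0}
n_0\leq k|\Sigma|aR^2+|\Sigma|^2R^{2a}\ell,
\end{equation}
and $n=n_0+L$. The target is
\[
f=\bigvee_{\alpha}\,(C_\alpha\wedge y_\alpha).
\]
To draw $x$ from $D$, we choose $\alpha$ and $\xi\in\{0,1\}^n$ independently
and uniformly, and overwrite $\xi$ with the values required by $C_\alpha$.

\begin{lemma}\label{lem:yes}
If $\Gamma$ is satisfiable, then, for every choice of the keys, no input
satisfies two of the $C_\alpha$, and $f$ has a decision tree of size
at most $2^{kaR}L(n_0+2)$.
\end{lemma}
\begin{proof}
Let $(u_1,\ldots,u_k)$ be a solution.
For each label $\lambda=(v,u_v)$ and each $i\in[a]$, the tree begins with
the candidates $1,\ldots,R$.
While two candidates $p<q$ remain, it tests $z(\lambda,i,p,q)$, and discards $q$
if the answer is 0 and $p$ otherwise.
The surviving digits form keys $\kappa_1,\ldots,\kappa_k$.
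The tree then reads an address $\alpha'$ from the $\ell$ variables
$w(j,u_{v_j},u_{v_j'},\kappa_{v_j},\kappa_{v_j'},b)$.
At most $kaR+\ell$ tests have been made so far.

If the input satisfies $C_\alpha$, then the digit $K_\alpha(\lambda,i)$ is never
discarded, and hence $\alpha'=\alpha$.
Thus $C_{\alpha'}$ is the only conjunction that the input can satisfy.
It remains to evaluate $C_{\alpha'}\wedge y_{\alpha'}$, which takes a subtree
of size at most $n_0+2$.
\end{proof}

Next we consider sound instances. Let $c$ be a positive integer and $d=cka$.
A \emph{cylinder} is a set of addresses obtained by prescribing
the values of some pieces, possibly none.
We say that the keys are \emph{typical} if the following holds for every
cylinder $A$: whenever digits are prescribed at $d$ distinct positions,
at most $6|A|R^{-d}+2\ell^2$ addresses in $A$ have these digits.

\begin{lemma}\label{lem:typical}
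If $\ell\geq 3$, $d\leq\ell$ and $k|\Sigma|aR\leq L$, then the keys are typical
with probability at least $1-1/L$.
\end{lemma}
\begin{proof}
For one cylinder and one prescription, the number $X$ of such addresses
is binomial with mean $|A|R^{-d}$.
The Chernoff bound gives $\Pr[X\geq b]\leq 2^{-b}$ for $b\geq 6\,\mathbb{E}X$,
so the condition is violated with probability at most $2^{-2\ell^2}$.
There are at most $3^{\ell}$ cylinders and
$(k|\Sigma|aR)^d\leq 2^{\ell^2}$ prescriptions, and
$3^{\ell}2^{-\ell^2}\leq 2^{-\ell}$.
\end{proof}

The next lemma is the central step. It holds for all trees, including those
that are chosen with knowledge of all the keys.

\begin{lemma}\label{lem:no}
Suppose that $\Gamma$ is $(c,\gamma)$-sound and that the keys are typical.
Let $t$ be a positive integer and $V=(e(2t+2d)/d)^d$.
Then every tree of size at most $S$ satisfies
\[
\Pr_{\alpha,\xi}[\mbox{the tree tests $y_\alpha$ on input $x$}]
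\leq S2^{-t}+(t+2\ell^2)VL^{-\gamma}+6VR^{-d}.
\]
\end{lemma}
\begin{proof}
Call $(\alpha,\xi)$ \emph{short} if the path followed by $x$ tests at most $t$
variables that are free for $\alpha$.
Given $\alpha$, the free variables are independent uniform bits, so a leaf
whose path tests more than $t$ of them is reached with probability at most
$2^{-t}$.
Hence $(\alpha,\xi)$ is short except with probability $S2^{-t}$.
We now fix $\xi$, and count the addresses $\alpha$ such that $(\alpha,\xi)$
is short and $y_\alpha$ is tested.

We follow the path by a procedure that knows $\xi$ and obtains information on
$\alpha$ in two ways.
It may \emph{guess} a digit, that is, ask whether $K_\alpha(\lambda,i)=p$,
and it may \emph{read} a piece of $\alpha$.
After a correct guess the position is \emph{known}, and no further guess
is made there. The nodes are processed as follows.
\begin{itemize}
\item At a match variable $z(\lambda,i,p,q)$, if $(\lambda,i)$ is not known,
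guess $p$, and if this is wrong, guess $q$.
This determines whether the variable is free, and its value if it is not.
\item At an address variable $w(j,u,u',\kappa,\kappa',b)$, compare the keys of
$(v_j,u)$ and $(v_j',u')$ with $\kappa$ and $\kappa'$ digit by digit in a fixed
order, making a guess at each position that is not known.
Stop at the first difference, in which case the variable is free.
If there is no difference, read $\alpha^j$ unless it has already been read.
This gives the value of the variable.
\item At an output variable, do nothing, since it is free.
\end{itemize}
The values of free variables are taken from $\xi$.
The procedure ends when it reaches a leaf, or is \emph{interrupted} immediately
after its $d$th correct guess, whichever comes first.

We make two observations on a short pair.
First, at most $2t+2d$ guesses are made.
Indeed, a free variable causes at most two wrong guesses, and any other variable
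causes a wrong guess only immediately before a correct one.
Second, at most $(1-\gamma)m$ pieces are read.
Indeed, at most $d/a=ck$ labels have all their positions known,
and these labels cover every constraint whose piece has been read.

The \emph{record} of a run consists of the set $Z\subseteq[2t+2d]$ of the indices
of its correct guesses and the sequence of values of the pieces read.
Since $\xi$ is fixed, the run can be replayed from its record.
There are at most $\sum_{i\leq d}\binom{2t+2d}{i}\leq V$ possible sets $Z$.
Associate with each record the cylinder $A$ given by the pieces read.
By the second observation, $|A|\geq L^{\gamma}$.
Two runs with the same $Z$ coincide until they read different values of the
same piece, so distinct records with the same $Z$ have disjoint cylinders.
Consequently, there are at most $VL^{1-\gamma}$ records, and the sizes of
their cylinders sum to at most $VL$.

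We distinguish two kinds of records.
\begin{itemize}
\item If the run reaches a leaf, the record determines the whole path.
This path tests at most $t$ output variables, so the record accounts for
at most $t$ of the addresses to be counted.
\item If the run is interrupted, the record determines the digits at $d$
distinct positions.
Since the keys are typical, at most $6|A|R^{-d}+2\ell^2$ addresses have
this record.
\end{itemize}
In total, we count at most $(t+2\ell^2)VL^{1-\gamma}+6VLR^{-d}$ addresses.
Dividing by $L$ and averaging over $\xi$ completes the proof.
\end{proof}

In the following theorem, $T(s)=s^{o(1)}$ is understood effectively, as is usual
in parameterized complexity: given a rational $\mu>0$, one can compute
a bound beyond which $T(s)\leq s^{\mu}$.

\begin{theorem}\label{thm:lower}
Consider learners for Boolean decision trees of size $s$ on $n\leq s$
variables, with $\varepsilon=\delta=1/4$, whose output is an ensemble of at most
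$T(s)$ trees.
\begin{enumerate}
\item Under (H1), there is no polynomial-time learner with $T(s)=s^{o(1)}$.
\item Under (H2), there is no polynomial-time learner with $T(s)=s^{1-\eta}$,
for any constant $\eta>0$.
\end{enumerate}
Both statements remain true if the learner is also given the target as a sum
of at most $s$ conjunctions and a circuit of size polynomial in $s$ that
samples $D$.
\end{theorem}
\begin{proof}
Suppose that a learner runs in time $s^g$ for all large $s$, where $g$ is
a positive integer, and put $G=11(g+1)$.
We use it to distinguish satisfiable from $(c,\gamma)$-sound instances.
The reduction has a rational constant $0<\rho\leq 1/4$, an integer constant $c$
with $c\rho>2G$, and an integer $R\geq c\rho$ that may depend on $m$.
They are chosen at the end of the proof. Put $\theta=c\rho/R\leq 1$.

\medskip\noindent\emph{The instance.}
Let $\ell$ be the least multiple of $m$ that is at least
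$\max\{\ell_0,(4/\rho)\log|\Sigma|\}$.
Here $\ell_0$ is a computable function of $k+m$, large enough for the estimates
below. Let
\[
a=\lfloor\rho\ell/(kR)\rfloor,\qquad s=\lceil L^{1+3\rho}\rceil .
\]
Then $\rho\ell/2\leq kaR\leq\rho\ell$, and hence
$\theta\ell/2\leq d\leq\theta\ell$.
We have $|\Sigma|\leq L^{\rho/4}$ and $R^{2a}\leq 2^{kaR}\leq L^{\rho}$.
Thus (\ref{eq:n0}) gives $n_0+2\leq L^{2\rho}$, we have $n\leq s\leq L^2$,
and Lemma~\ref{lem:typical} applies.

We choose the keys, construct $f$ and $D$, and run the learner for $s^g$ steps.
Examples and membership queries are simulated from the explicit list of
conjunctions.
If the output is not an ensemble $h$ of at most $T(s)$ trees, we reject.
Otherwise we draw a large constant number of new pairs $(\alpha,\xi)$, and
accept if $h(x)\neq y_\alpha$ for at most a third of them.
The time is polynomial in $L\leq 2^{\ell_0+m}|\Sigma|^{4/\rho}$, and so has
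the form required for tractability.

\medskip\noindent\emph{Satisfiable instances.}
By Lemma~\ref{lem:yes}, $f$ has a tree of size at most $s$,
it is the sum of the $L$ conjunctions $C_\alpha\wedge y_\alpha$, and
$f(x)=y_\alpha$ for all $(\alpha,\xi)$.
The learner attains error at most $1/4$ with probability at least $3/4$,
so we accept with probability at least $2/3$.

\medskip\noindent\emph{Sound instances.}
Suppose that the keys are typical.
Each tree of $h$ has size at most $s^g\leq L^{2g}$.
We apply Lemma~\ref{lem:no} with $S=L^{2g}$ and $t=(2g+1)\ell$.
Then $S2^{-t}=1/L$ and $e(2t+2d)\leq G\ell$, so that
\[
V\leq\left(\frac{2G}{\theta}\right)^{\theta\ell},\qquad
VR^{-d}\leq\left(\frac{G\ell}{dR}\right)^{d}
\leq\left(\frac{2G}{c\rho}\right)^{\theta\ell/2}.
\]
Each tree therefore tests $y_\alpha$ with probability $O(\ell^2L^{-\mu})$, where
the hidden constant depends only on $g$, and
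\[
\mu=\min\left\{\gamma-\theta\log\frac{2G}{\theta},\;
\frac{\theta}{2}\log\frac{c\rho}{2G}\right\}.
\]
We will choose the parameters so that
\begin{equation}\label{eq:goal}
T(s)\,\ell^2L^{-\mu}\to 0\qquad\mbox{as }\ell\to\infty .
\end{equation}
For $\ell\geq\ell_0$, it follows that with probability at least $9/10$ no tree
of $h$ tests $y_\alpha$.
Flipping the coordinate $y_\alpha$ of $\xi$ preserves this event and, on it,
the value $h(x)$.
Hence $\Pr[h(x)\neq y_\alpha]\geq 9/20$.
Taking Lemma~\ref{lem:typical} into account, we reject with probability
at least $2/3$.

\medskip\noindent\emph{Choice of the parameters.}
In both parts we take $R$ to be a power of two.

For the first part, let $\rho=1/4$, $c=16G$ and $\gamma=1/m$.
Choose $R\geq c\rho$ so large that $\theta\log(2G/\theta)\leq\gamma/2$.
Then $\mu\geq\min\{\gamma,\theta\}/2$, which is positive and does not
depend on $\ell$.
Since $T(s)=L^{o(1)}$, (\ref{eq:goal}) holds.

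For the second part, we may assume that $\eta\leq 1$ is rational.
Let $\rho=\eta/8$ and $\gamma=1-\eta/8$.
Choose $\theta_0\leq 1$ such that $\theta\log(2G/\theta)\leq\eta/8$ for all
$0<\theta\leq\theta_0$.
Next choose $c$ such that $(\theta_0/4)\log(c\rho/(2G))\geq 1$,
and then $R$ such that $\theta_0/2\leq\theta\leq\theta_0$.
Then $\mu\geq 1-\eta/4$, whereas
$T(s)\leq 2L^{(1+3\eta/8)(1-\eta)}\leq 2L^{1-5\eta/8}$.
Again (\ref{eq:goal}) holds.

In both parts $c$ does not depend on the instance, and so we have
a contradiction to Proposition~\ref{prop:gap}.
The last statement holds because the reduction knows $f$ and $D$ explicitly.
\end{proof}

Since the target is given explicitly, the proof also applies to the
problem of replacing a trained ensemble by an equivalent simpler model,
which was studied by Vidal and Schiffer for the case of one tree \cite{vidal20}.

\begin{corollary}
Assume (H2), and let $0<\eta<1$.
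There is no randomized polynomial-time algorithm for the following task:
given a sum of $L$ trees that is promised to be equivalent to one tree of size at
most $L^{1+\eta}$, find an equivalent ensemble of at most $L^{1-\eta}$ trees.
\end{corollary}
\begin{proof}
In the second part of the above proof, run this algorithm on
$\sum_\alpha(C_\alpha\wedge y_\alpha)$ in place of the learner.
The input has length polynomial in $s$.
For satisfiable instances the promise holds because $3\rho\leq\eta$, and
for sound instances the analysis applies because $L^{1-\eta}\leq s^{1-\eta}$.
\end{proof}

\section{Concluding remarks}

We have shown that a decision tree of size $s$ can be learned in polynomial time
by a sum of polynomially many trees, and that polynomially many trees are
necessary under (H1).
Under (H2), Theorem~\ref{thm:lower} and Remark~\ref{rem:stumps} determine the
exponent for general ensembles: $s$ trees suffice and $s^{1-\eta}$ trees do not.

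Some questions remain.
For sums of trees and constant error, we only know that the exponent lies
between 1 and 4.
The coefficients in Theorem~\ref{thm:upper} may be large, and we do not know
whether an unweighted majority vote of trees can be found in polynomial time.
Finally, Lemma~\ref{lem:slice} uses the fact that the variables are Boolean,
and it would be interesting to extend Theorem~\ref{thm:upper} to trees that
compare real-valued features with thresholds.

\end{document}
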